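# Nash Equilibria on Parallel Roads with One Private Budget per Driver Are CLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Patris, Stavroulakis, Kalogiannis, Zhang and Panageas compute $\epsilon$-approximate Nash equilibria of potential games with private uncoupled constraints in time polynomial in $1/\epsilon$. We show that time polynomial in $\log(1/\epsilon)$ is impossible unless all of CLS is solvable in polynomial time, already in the routing model that motivates their work. Drivers randomize over parallel roads with common affine latencies and common fuel consumption. They differ only in one number, a private bound on expected fuel. Computing an exact or exponentially accurate equilibrium of such a game is CLS-complete. Computing an exact equilibrium in which each driver uses at most two roads, which always exists, is PLS-complete. Without the budgets, a greedy algorithm finds an exact equilibrium.

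## 1 Introduction

Private uncoupled constraints look like a harmless addition to a potential game. The potential survives, the feasible profiles still form a product, and independent gradient steps reach an $\epsilon$-approximate equilibrium in $O(1/\epsilon^6)$ iterations [PSK+24]. The experiments of [PSK+24] concern drivers who choose among parallel routes, each subject to a personal fuel allowance.

The unconstrained version of that game is easy. One inserts the drivers one at a time, each on a currently cheapest road, and obtains an exact equilibrium. Polynomial algorithms remain available if each driver has a private set of permitted roads [IMN+05, ARV08], which covers a fuel limit that must hold on every trip. One might therefore expect that a limit on *expected* fuel can also be handled exactly. We show that it makes the problem as hard as finding a fixed point of gradient descent on a general smooth function.

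**Our contributions.** We consider parallel roads with affine latencies and one linear budget per driver, with all numbers given in binary. Latencies and fuel consumption are the same for every driver. Theorem 9 establishes the following.

- Finding any exact Nash equilibrium is CLS-complete. Hardness persists for exponentially small error, with bounded data and a constant Slater margin.
- Finding an exact equilibrium in which each driver uses at most two roads is PLS-complete. These equilibria take the place of pure equilibria, which budgets can destroy.

Along the way, we prove that finding a KKT point of a bilinear polynomial over a box is CLS-hard even when its interaction graph is the union of two forests (Proposition 8).

**Technical overview.** A road has the same price for all drivers who are not using it, so a reduction has no direct way of deciding who meets whom. In Section 3 we use the budget as an address. It fixes the probability that a driver must place on low-fuel roads. Geometrically increasing probabilities then force any prescribed assignment of drivers to these roads. This simulates bilinear polynomials whose positive coefficients form disjoint stars and whose negative coefficients form disjoint paths.

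Section 4 proves hardness for such sparse polynomials. We build a machine that performs local search for Max-Cut. Like other such constructions, it has fractional KKT points that reveal no local optimum. We arrange that at each of them exactly one of two designated pairs of variables is fractional. A fractional pair responds linearly to small forces, so it can implement one monomial of a quadratic program, even a square. We use one machine per monomial. Either some machine finds a locally maximal cut, or all of them fail and together solve the quadratic program.

**Related work.** The algorithms for constrained potential games in [PSK+24, ARHK23, JBH24, JK25] have guarantees polynomial in $1/\epsilon$. Without constraints, pure equilibria are PLS-complete in network congestion games, and are computable in polynomial time when all players share a source and a sink [FPT04]. Mixed equilibria of general congestion games are CLS-complete [BR21].

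The closest result is that of Anagnostides, Panageas and Yan [APY26], who prove CLS-completeness for network coordination games and for linear network congestion games. The latter have general networks and player-specific sources and sinks. We borrow their plan of decoding a KKT point either as a locally maximal cut or as a solution of a quadratic program [FGHS25]. Their implementation couples all pairs of variables within a large block, which stars and paths do not allow. The addressing argument and the use of many failed machines as analog components are the new ingredients here.

Two further ideas are borrowed. Alternating between two copies of a solution goes back to [Kre89, SY91], and steering heavy variables by a light circuit appears in [ET11].

## 2 Preliminaries

### 2.1 Notation and Definitions

**KKT points.** A point $z\in[0,1]^n$ is an *$\epsilon$-KKT point* of a polynomial $E$ if, for every $i$,
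$$z_i>0\Rightarrow \partial_iE(z)\le\epsilon,\qquad z_i<1\Rightarrow\partial_iE(z)\ge-\epsilon .$$
It is a *KKT point* if this holds with $\epsilon=0$. The *force* of a term on a variable is its partial derivative. A positive force pushes the variable down and a negative one pushes it up.

**Networks.** A *network* is a multilinear polynomial of degree two on $[0,1]^n$. Its variables are *units*, its linear terms are *biases*, and its quadratic monomials are *edges*, signed by their coefficients. A *literal* is $z_i$ or $1-z_i$. Complementing a unit, that is, substituting $1-z_i$ for $z_i$, preserves $\epsilon$-KKT points.

**Known results.** We use the following.

- **(F1)** $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [FGHS23].
- **(F2)** Finding a KKT point of a quadratic polynomial $q$ on the unit box is CLS-complete. Moreover, one can compute in polynomial time an $\epsilon_0>0$ such that any $\epsilon_0$-KKT point of $q$ yields a KKT point in polynomial time [FGHS25].
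- **(F3)** In a graph with nonnegative integer edge weights, finding a cut that no single vertex move improves is PLS-complete [SY91].
- **(F4)** Finding an exact Nash equilibrium of a polymatrix game is in PPAD [EY10].

### 2.2 Problem Statement

**Definition 1 (Budgeted parallel-road game).** There are $n$ drivers and finitely many roads. Road $e$ consumes fuel $f_e\ge0$ and has latency $\alpha_ek+\beta_e$ when $k$ drivers use it, where $\alpha_e,\beta_e\ge0$. Driver $i$ has a budget $B_i\ge\min_ef_e$ and chooses a distribution $x_i$ over roads subject to
$$\sum_e f_ex_{ie}\le B_i .$$
Drivers randomize independently. The expected cost of driver $i$ is $\sum_ex_{ie}P^i_e$, where
$$P^i_e=(\alpha_e+\beta_e)+\alpha_e\sum_{j\ne i}x_{je}$$
is the *price* of $e$ for $i$. We call $\alpha_e$ the *slope* and $\alpha_e+\beta_e$ the *base price*. All data are rational and given in binary.

A feasible profile is a *Nash equilibrium* if no driver can lower her cost within her budget. An *$\epsilon$-equilibrium* may exceed each budget by $\epsilon$, and no deviation within budget may gain more than $\epsilon$. This is no more demanding than the notion of [PSK+24], which also admits deviations that slightly exceed the budget.

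## 3 Sparse Networks and Parallel Roads

This section identifies a class of networks that parallel roads can simulate, and then describes components that fit into that class.

### 3.1 Budgets as Addresses

**Definition 2 (Star–path network).** A network is a *star–path network* if, after complementing some units, its positive edges form vertex-disjoint stars and its negative edges form vertex-disjoint paths.

**Lemma 3 (Embedding).** Given a star–path network $E$ and a rational $\epsilon>0$, one can construct in polynomial time a budgeted parallel-road game in which every Nash equilibrium yields an $\epsilon$-KKT point of $E$. If each driver uses at most two roads, this point is Boolean. All data of the game lie in $[0,2]$, some road consumes no fuel, and every budget is at least $3/4$.

*Proof.* Carry out the complementations and number the units so that each path is an interval. Let each star be a *group*. Give its center the size $\delta=1/\nu$, and give a leaf with edge coefficient $c$ the size $\delta=\nu c$. Every remaining unit is a singleton group of size $1$. Consider
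$$E'(z)=\sum_{\text{groups }A}\ \sum_{\substack{i<j\\ i,j\in A}}\delta_i\delta_jz_iz_j-\sum_{i=1}^{n-1}\kappa_iz_iz_{i+1}+\sum_{i=1}^n\theta_iz_i ,$$
where the $\kappa_i\ge0$ and $\theta_i$ come from the negative edges and the biases of $E$. The difference $E'-E$ consists of leaf–leaf terms with a factor $\nu^2$. For small $\nu$, every KKT point of $E'$ is therefore an $\epsilon$-KKT point of $E$. Put $\kappa_0=\kappa_n=0$.

The game has one driver per unit. For a small $\tau>0$, set $d_0=0$, $H_0=-2$, and for $1\le i\le n$,
$$\omega_i=4^{i-n-1},\qquad B_i=1-\omega_i,\qquad d_i=d_{i-1}+\frac{\tau\delta_i}{B_i},\qquad m_i=\omega_i+B_id_{i-1},$$
$$H_i=H_{i-1}+(d_i-d_{i-1})m_i+\frac{\tau^2(\theta_i-\kappa_i)}{B_i}.$$
There are two kinds of roads.

- Each group $A$ has a *local road* with fuel $0$, slope $1$ and base price $-\sum_{j\in A}m_j$.
- For $0\le k\le n$, *highway* $k$ has fuel $f_k=1/(1-d_k)$ and base price $f_kH_k$. Its slope is $\tau^2f_k^2\kappa_k/(B_kB_{k+1})$, read as $0$ for $k\in\{0,n\}$.

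Adding $3$ to every base price changes no equilibrium and puts all data in $[0,2]$. We analyze the unshifted prices. The constants in $O(\cdot)$ below have polynomial bit length and do not depend on $\tau$, so a $\tau$ of polynomial bit length suffices. Fix an equilibrium.

*Budgets bind.* Since $f_k\ge1$, driver $i$ places probability at least $\omega_i$ on local roads. Local prices exceed $-1$, whereas highway prices are $-2+O(\tau)$. So she spends her entire budget. The numbers $\xi_{ik}=f_kx_{ik}/B_i$ therefore sum to $1$, and her total local probability is
$$\omega_i+B_i\sum_k\xi_{ik}d_k=\omega_i+O(\tau).\tag{1}$$

*Each driver uses only the local road of her own group.* We argue by downward induction on $i$. Up to $O(\tau)$, each driver $j>i$ cancels her term $-m_j$ in the base price of her road. Also $\sum_{j<i}\omega_j\le\omega_i/3$. Hence driver $i$ sees a price of at most $-2\omega_i/3+O(\tau)$ on her own local road, and at least $-\omega_i/3-O(\tau)$ on every other local road. This proves the claim. It follows that her local price is $\pi_i=-\omega_i+O(\tau)$.

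*Driver $i$ uses no highways other than $i-1$ and $i$.* By (1), her cost is $\omega_i\pi_i+B_i\sum_k\xi_{ik}F_{ik}$, where $F_{ik}=P^i_k/f_k+d_k\pi_i$. Every distribution $\xi_i$ is feasible, so $\xi_i$ is supported on minimizers of $F_{ik}$. Now
$$F_{ik}-F_{i,k-1}=\frac{\tau\delta_k}{B_k}(\omega_k-\omega_i)+O(\tau^2),$$
which is negative for $k<i$ and positive for $k>i$.

*Decoding.* Put $z_i=\xi_{ii}$. The local probability of driver $i$ is exactly $m_i+\tau\delta_iz_i$. If $A$ is her group, then $\pi_i=-m_i+\tau\sum_{j\in A\setminus\{i\}}\delta_jz_j$. Therefore
$$B_i(F_{ii}-F_{i,i-1})=\tau\delta_i(m_i+\pi_i)+\tau^2\big(\theta_i-\kappa_i+\kappa_i(1-z_{i+1})-\kappa_{i-1}z_{i-1}\big)=\tau^2\,\partial_iE'(z).$$
Thus $z$ is a KKT point of $E'$. If $0<z_i<1$, then driver $i$ uses three roads. ∎

### 3.2 Wires and Circuits

Our networks consist of *hubs*, which will be the centers of stars, joined by short chains of fresh *inner units*.

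A *wire* of weight $c$ from a hub $v_0$ to a unit $z$ has inner units $v_1,\dots,v_k$, with $1\le k\le4$, and consists of the terms
$$-|c|\sum_{i=1}^k8^{k-i+1}\big(v_{i-1}-\tfrac12\big)\big(v_i-\tfrac12\big)+c\,v_kz .$$
Call $v_0$ *readable* if $|v_0-\frac12|\ge\frac14$. In that case the force on each inner unit from its predecessor dominates the force from its successor. For small $\epsilon$, every $\epsilon$-KKT point then has all inner units equal to the rounding of $v_0$. In all cases, the force on $z$ lies between $0$ and $c$. The force on $v_0$, called the *drag*, has magnitude at most $8^4|c|$.

A Boolean gate is a hub whose bias and incoming wires produce the force $\gamma(3-2v-2v')$ for AND, $\gamma(1-2v-2v')$ for OR, or $\gamma(2v-1)$ for NOT. Here $v,v'$ are the last inner units of the wires. Similarly, one wire and a bias *push* a unit up or down according to a bit, with force $\gamma(1-2v)$.

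We always choose $\gamma>0$ to be at least twice the total drag on the receiving unit. A gate with readable inputs then takes exactly the correct Boolean value. Moreover, an AND gate with an input read as $0$ equals $0$, and an OR gate with an input read as $1$ equals $1$, whatever the other input does.

### 3.3 Links

A wire always drags its source. We also need a connection whose force on either end can be switched off.

A *link* from a hub literal $\lambda$ (the *source*) to a hub literal $\mu$ (the *target*) has inner units $u_1,\dots,u_k$, with $k\in\{2,4\}$. With $u_0=\lambda$, it consists of the terms
$$\sum_{i=1}^kK_{u_i}\,u_{i-1}(1-u_i)+K\,u_k\mu ,\tag{2}$$
whose positive weights are fixed in Section 4.1. Its *output* is $u_k$. A link can only push $\lambda$ and $\mu$ down. In addition, one control bit pushes all its inner units. The link is *open* if they are pushed down and *closed* if they are pushed up.

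## 4 Main Result

We construct the machine, determine its KKT points, and then combine many machines. Proofs omitted here are in Appendix A.

### 4.1 The Local Search Machine

**Labels.** Fix a graph with nonnegative integer edge weights of total $W$. Create a *cell* for each vertex, with two *labels* naming its side. Create a cell for each edge, with four labels naming the sides of its endpoints. Two distinct labels *conflict* if they share a cell or place some vertex on different sides.

Let $J$ be the set of labels, in a fixed order, and let $C$ be the number of cells. A conflict-free set has at most $C$ labels, and it is *complete* if it has exactly $C$. Complete sets correspond to cuts.

Give label $j$ the weight $w_j=W+1$, increased by the weight of the edge if $j$ is an edge label that cuts it. If $G$ is complete and not locally maximal, let $\mathrm{next}(G)$ be the result of an improving vertex move. Otherwise let $\mathrm{next}(G)$ be a fixed complete set. For conflict-free $G$,
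$$w(\mathrm{next}(G))\ge w(G)+1\quad\text{unless $G$ is a locally maximal cut.}\tag{3}$$

**Registers.** The machine has a hub $s$ with bias $s/2$, and two *registers*. Register 1 has the *selector* $s$ and assigns a set $X$ the *value* $w(X)$. Register 2 has the selector $1-s$ and assigns the value $w(X)+\frac12$.

Each register has hubs $y_j,g_j,r_j$ for $j\in J$, hubs $t$ and $\ell$, and two further units $a$ and $b$. Informally, the $y_j$ store a set of labels, the $g_j$ claim its weight, and the $r_j$ expose it to a circuit. The hub $\ell$ locks the stored set, and $t$ permits the claims. The *latch* of the register is the term $\sigma\Lambda$, where
$$\Lambda=5t(1-a)+8a(1-b)+5b(1-\ell)-4a+4b+\ell .$$

Each register contains the following links. The last column refers to the circuit described next.

| Link | Source | Target | Open exactly when |
|---|---|---|---|
| conflict, for conflicting $j<j'$ | $y_j$ | $y_{j'}$ | $j'\in T$ |
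| counting | $1-y_j$ | $\ell$ | $j\in T$ |
| claim (three for each $j$) | $1-y_j$, $\ 1-t$, $\ 1-\ell$ | $g_j$ | the register is released |
| payoff | $1-g_j$ | the selector | the register is released |
| reading | $1-g_j$ | $r_j$ | the register is active |

**The circuit.** A Boolean circuit, built as in Section 3.2, does the following.

1. It reads $s$. The register whose selector is read as $1$ is *active*, and the other is *passive*. The $r_j$ are pushed up in the active register and down in the passive one.
2. It reads a set $G$ from the active $r_j$ and computes $T=\mathrm{next}(G)$. In both registers, $y_j$ is pushed up if $j\in T$ and down otherwise.
3. It reads a set $Y$ from the passive $y_j$ and issues commands. The active register receives UP. The passive register receives UP if $Y=T$. If $Y\neq T$, it receives HOLD when its value of $Y$ exceeds the active register's value of $G$, and DOWN otherwise. Through wires, UP, HOLD and DOWN exert the forces $-8\sigma$, $0$ and $8\sigma$, respectively, on each of $t$ and $\ell$.
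4. In each register, $t$ is pushed up if $\ell$ is read as $1$, and down if $\ell$ is read as $0$.
5. A register is *released* if $\mathrm{UP}\vee(\mathrm{HOLD}\wedge\ell\wedge t)$ holds, and this formula is built from AND and OR gates as written. Its $g_j$ are pushed up if it is released and down otherwise.

**Weights.** The wires form an acyclic graph, so the strengths $\gamma$ can be chosen in reverse topological order. After choosing them for steps 5 and 4, take $\sigma$ to be at least $100$ times the sum of the strength in step 4 and the drags on $t$ and $\ell$. Then continue with the earlier steps. Finally, scale all these weights so that the drag on $s$ and every push are at most $1/10$.

The links also form an acyclic graph. Give their units other than $s$ integer heights $h(v)\ge1$ that strictly decrease along each link, and put $K_v=\rho^{-2h(v)}$. In (2), take $K=w_j$ for a payoff link, and $K=K_v$ for any other link with target $v$. Add the bias $-K_\ell(|J|-C)\ell$ in each register.

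For a register hub $v$, let the *inflow* $I_v$ be the sum of the outputs of the links entering $v$, minus $|J|-C$ if $v=\ell$. The corresponding force on $v$ is $K_vI_v$.

Call a term *ordinary* if it contains no factor $K_v$. Choose $\rho\le1/(100\,w(J))$ so small that the following holds at every unit $v\ne s$ of a link.

> **(W)** The ordinary forces on $v$ have total magnitude below $1/(2\rho)$. Together with the forces from the link terms leaving $v$, they have total magnitude below $\rho K_v/2$.

Last, choose $\epsilon$ to be at most $1/1000$ times the least of $\sigma$, the strengths and the magnitudes of the wire weights. All these numbers have polynomial bit length.

We allow the machine to be part of a larger network that exerts an additional ordinary force of magnitude at most $\sigma/100$ on each $a$, $b$ and $\ell$, and no force on its other units. Throughout Section 4.2 we fix an $\epsilon$-KKT point of such a network.

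### 4.2 Analysis of the Machine

**Lemma 4 (Behavior of links).**1. A link with $\lambda>\rho$ exerts no force on its source. A link with $\lambda>0$ has output $1$.
2. A payoff link with $\mu\ge1/4$ has output $0$ or at least $1-\rho$.
3. Every inflow is nonnegative, and $I_v=0$ if $v>\rho$. Conflict, claim and reading links satisfy $\lambda\mu=0$. If $\ell>\rho$, then $\{j:y_j=1\}$ is complete.
4. An open link with $\lambda=0$ has output $0$. A closed link with $\mu=0$ exerts no force on its source.

Parts 1–3 hold whatever values the control bits take.

We call the machine *solved* if $s$ is readable and the set $\{j:g_j=1\}$ of the active register is a locally maximal cut.

**Lemma 5 (Failure is localized).** If the machine is not solved, then:

- the passive register has $t=0$, $\ell=1$ and $0<a,b<1$;
- the active register has $a=1$, and either $b=\ell=1$, or $b=0$ and $\ell\le\rho$.

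*Proof.* For each register, let $V$ be the sum of $w_j(1-u)$ over its payoff links, where $u$ is the output of link $j$. Add $\frac12$ for register 2. Up to a drag of $1/10$, the force on $s$ is $V_2-V_1$. So it favors the register with the larger $V$.

*The circuit reads correctly.* Suppose $s\in[\frac14,\frac34]$. By Lemma 4(2), $V_2-V_1$ is within $1/50$ of a half-odd-integer, which contradicts the KKT condition for an interior $s$. So $s$ is readable.

The passive $r_j$ are pushed down and equal $0$. By Lemma 4(3, 4), an active $r_j$ equals $1$ if $g_j=1$, and equals $0$ otherwise. Since $g_j>0$ implies $y_j=1$, the set $G$ is conflict-free. The circuit thus computes $T$ and pushes every $y_j$ with a nonzero force.

A $y_j$ in $(\rho,1-\rho)$ would feel no force from links, by Lemma 4(1, 3), and could not resist its push. So every $y_j$ is within $\rho$ of $0$ or $1$. The set $Y$ is therefore well defined and conflict-free, and the commands are correct.

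The active register is released, so its $V$ equals its value of $G$. Since the machine is not solved, (3) shows that the passive value of $T$ exceeds this by at least $\frac12$.

*The latch.* Its forces, divided by $\sigma$, are
$$\partial_t\Lambda=5(1-a),\qquad\partial_a\Lambda=4-5t-8b,\qquad\partial_b\Lambda=9-8a-5\ell,\qquad\partial_\ell\Lambda=1-5b.\tag{4}$$
Apart from commands and links, the other forces on each of these units total at most $\sigma/50$.

In the active register, UP gives $t=1$ and hence $a=1$. If $\ell>\rho$, then $I_\ell=0$, so $\ell=1$ and $b=1$. If $\ell\le\rho$, then $b=0$. This proves the second assertion.

The rest of the proof concerns the passive register. We need two observations.

**(A)** *Under UP or HOLD, it cannot be released with $t=\ell=1$.* Otherwise $y_j=1$ for all $j\in Y$, by Lemma 4(3). The claim links for these $j$ are open and have source $0$. So $g_j=1$, and the corresponding payoff links have output $0$. The passive $V$ is then at least the passive value of $Y$, which exceeds the active $V$ by at least $\frac12$. This forces the passive selector to $1$, a contradiction.

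**(B)** *If it is not released, all $g_j$ vanish and $\ell=0$, then $Y=T$.* For $j\notin T$, the counting and claim links leaving $1-y_j$ are closed and have target $0$. Nothing pushes $y_j$ up against the circuit, so $y_j=0$. For $j\in T$, every conflicting label lies outside $T$. Hence each conflict link at $y_j$ is either open with source $0$ or closed with target $0$. None exerts a force on $y_j$, so $y_j=1$.

*The command is not UP.* Under UP we have $Y=T$. For $j\in T$, no link pushes $y_j$ down, by Lemma 4(1, 3). So $y_j=1$, and its counting link has output $0$. Thus $I_\ell=0$, and the command gives $t=\ell=1$. This contradicts (A).

*The command is not DOWN.* A payoff link with output below $1$ has $g_j=1$, and so $y_j=1$. Under DOWN, the passive $V$ is therefore at least $\frac12$ below the active $V$, and the passive selector is exactly $0$. The payoff and reading links are closed with target $0$, so all $g_j$ vanish. The claim links then exert no force on $\ell$, and the command gives $\ell=0$. By (B), $Y=T$, a contradiction.

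*The command is therefore HOLD.* Suppose first that $t=b=0$. Then the register is not released and all $g_j$ vanish. By (4), $\ell=0$, and (B) gives the contradiction $Y=T$. Two cases remain.

- **Case $t>0$.** If $t\ge1-\rho$, then $a=1$ by (4). Otherwise no link exerts a force on $t$, and the KKT condition for $t$ gives $a\ge0.99$.

  Suppose $\ell\le\frac14$. Then the register is not released, and all $g_j$ vanish because $\ell<1$. No link exerts a force on $t$, and step 4 pushes $t$ down. So $t=0$, a contradiction. Hence $\ell>\frac14$, which gives $\partial_b\Lambda\le-0.17$ and $b=1$.

- **Case $t=0$ and $b>0$.** The condition for $b$ gives $8a+5\ell\ge8.97$. Hence $a>0$ and $\ell\ge0.19$. The condition for $a$ then gives $b\ge0.49$.

In both cases $a>0$, $b\ge0.49$ and $\ell>\rho$. So $I_\ell=0$, and (4) gives $\ell=1$. By (4) again, $a=1$ if and only if $b=1$.

If $a=b=1$, the latch exerts no force on $t$ and step 4 pushes it up. Then $t=1$ and the register is released, contrary to (A). Hence $0<a,b<1$. This excludes the first case, so $t=0$. ∎

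### 4.3 From Failed Machines to a Quadratic Program

The latch will implement monomials with positive coefficients, and these suffice.

**Lemma 6 (Positive coefficients).** Given a quadratic polynomial $q$ on the unit box, one can compute in polynomial time $\epsilon_1>0$ and a polynomial
$$q^+(p)=\sum_{i\le j}q_{ij}p_ip_j+\sum_iq_ip_i,\qquad q_{ij}\ge0,$$
on a unit box such that any $\epsilon_1$-KKT point of $q^+$ yields a KKT point of $q$ in polynomial time.

By (F1)–(F3), we can also compute a graph whose locally maximal cuts yield KKT points of $q$. For each nonzero $q_{ij}$, take a separate copy of the machine for this graph. Create a hub for each variable $p_i$. For a small $\eta>0$, add the following for each machine.

- In each of its two registers, add the term $\eta(q_{ij}\,a\,p_i+b\,p_j)$ and a wire of weight $-\eta$ from $\ell$ to $p_j$.
- Add the biases $-\frac32\eta q_{ij}p_i+\frac12\eta p_j$.

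Finally, add the biases $\frac{\eta^2}{8\sigma}\sum_iq_ip_i$. We choose $\eta$ after $\sigma$ and before $\rho$ and $\epsilon$, small enough that the extra forces on each $a$, $b$ and $\ell$ are at most $\sigma/100$.

**Lemma 7 (Sparsity).** The lengths of the wires and links can be chosen so that this network is a star–path network. The same holds for a single machine.

**Proposition 8 (Star–path networks are hard).** Given a star–path network and a rational $\epsilon>0$ in binary, finding an $\epsilon$-KKT point is CLS-hard, and finding a Boolean one is PLS-hard.

*Proof.* By Lemma 5, a single machine is solved at every Boolean $\epsilon$-KKT point. With (F3), this proves the second assertion.

For the first, take an $\epsilon$-KKT point of the assembled network. If some machine is solved, its cut yields a KKT point of $q$. Otherwise Lemma 5 applies to every machine.

Consider the machine for $q_{ij}$. Its passive $a$ and $b$ are interior, with $t=0$ and $\ell=1$. Their KKT conditions are
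$$|\sigma(4-8b)+\eta q_{ij}p_i|\le\epsilon,\qquad|\sigma(4-8a)+\eta p_j|\le\epsilon .$$
Up to an error of $\epsilon/(8\sigma)$, we get
$$a=\frac12+\frac{\eta p_j}{8\sigma},\qquad b=\frac12+\frac{\eta q_{ij}p_i}{8\sigma}.$$
In the active register, $a=1$, and $b$ equals the rounding of $\ell$, so the wire cancels its force on $p_j$. The passive wire and the biases cancel the remaining constants.

The net force of this machine is therefore $\frac{\eta^2}{8\sigma}q_{ij}p_j$ on $p_i$ and $\frac{\eta^2}{8\sigma}q_{ij}p_i$ on $p_j$. Each has an error of at most $\eta(1+q_{ij})\epsilon/(8\sigma)$. When $i=j$ the two forces add, as the derivative of a square requires.

Summing over the machines, the force on each $p_i$ is $\frac{\eta^2}{8\sigma}\partial_iq^+(p)$, up to an error proportional to $\epsilon$. For a suitable $\epsilon$ of polynomial bit length, $p$ is an $\epsilon_1$-KKT point of $q^+$. Lemma 6 and (F2) finish the proof. ∎

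**Theorem 9 (Main Theorem).** For budgeted parallel-road games as in Definition 1:

1. Computing an exact Nash equilibrium is CLS-complete.
2. Computing an exact Nash equilibrium in which every driver uses at most two roads is PLS-complete. Such an equilibrium always exists.
3. Computing an $\epsilon$-equilibrium, with $\epsilon$ given in binary, is CLS-hard.

All three hardness statements hold for games whose data lie in $[0,2]$ and in which every driver can satisfy her budget with slack at least $3/4$.

*Proof.* Hardness in parts 1 and 2 follows from Proposition 8 and Lemma 3. Membership and part 3 are proved in Appendix A.4. ∎

## 5 Conclusions

Unless every problem in CLS has a polynomial-time algorithm, no method for potential games with private constraints can run in time polynomial in the input size and $\log(1/\epsilon)$. This includes centralized methods that know all the constraints. One linear budget per player on parallel roads already causes the obstruction.

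The reduction needs exponentially small accuracy, as it must in view of [PSK+24]. It also uses latencies with constant terms and a growing number of roads. We leave open the case of purely linear latencies $\alpha_ek$, and the case in which the budgets take only a bounded number of distinct values.

## A Omitted Proofs

### A.1 Proof of Lemma 4

By (W), an inner unit equals $1$ whenever its predecessor exceeds $\rho$. In particular, $\lambda>\rho$ gives $u_1=1$, so the link exerts no force on its source.

We prove the remaining statements of parts 1–3 by induction over the register hubs, in order of decreasing height. At each hub we first treat its inflow and then the links leaving it. For each link we also prove:

> $(*)$ Either $u_k\ge1-\rho$ or $u_{k-1}=0$.

*Inflow of $v$.* Inflows at hubs other than $\ell$ are clearly nonnegative. For $\ell$, the set $S=\{j:y_j=1\}$ is conflict-free by induction. Counting links with $j\notin S$ have output $1$. Hence
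$$I_\ell=(C-|S|)+\sum_{j\in S}(\text{output of counting link }j)\ \ge\ 0 .$$

Now let $v>\rho$. If a link entering $v$ has $u_{k-1}=0$, then the force $K_vv\ge1/\rho$ overrides its control and gives $u_k=0$. So by $(*)$, each output entering $v$ is $0$ or at least $1-\rho$. Consequently $I_v$ is $0$ or at least $1-\rho$. The latter would force $v=0$ by (W), so $I_v=0$. For $v=\ell$ this gives $|S|=C$.

If a conflict, claim or reading link entering $v$ has $\lambda>0$, then its output is $1$. So $I_v\ge1$ and $v=0$, which proves $\lambda\mu=0$.

*A link leaving $v$.* Suppose $0<\lambda\le\rho$. We claim that only ordinary forces push $\lambda$ up. Links with source $1-\lambda$ exert no force on it, since $1-\lambda>\rho$. The inflow pushes $\lambda$ up only if $\lambda=1-v$, and then $v>\rho$, so the inflow vanishes. The KKT condition and (W) now give $K_{u_1}(1-u_1)\le1/\rho$. Hence $u_1\ge1-\rho$ and $u_2=\dots=u_k=1$. This completes part 1 and proves $(*)$ when $\lambda>0$.

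Suppose $\lambda=0$ and $u_{k-1}>0$, and let $u_i$ be the first positive inner unit. Only its control pushes it up, so $K_{u_{i+1}}(1-u_{i+1})\le1/\rho$. Hence $u_{i+1}\ge1-\rho$, and all later units equal $1$. This proves $(*)$.

Part 2 follows from $(*)$. Indeed, if $u_{k-1}=0$, then the force $w_j\mu\ge1/4$ overrides the control and gives $u_k=0$.

For part 4, an open link with $\lambda=0$ has $u_1=0$, since nothing pushes $u_1$ up. The same argument applies in turn to $u_2,\dots,u_k$. A closed link with $\mu=0$ has $u_k=1$, since nothing pushes $u_k$ down. The same argument applies in turn to $u_{k-1},\dots,u_1$. ∎

### A.2 Proof of Lemma 6

Replace each monomial $c\,p_ip_j$ of $q$ that has $c<0$ by $|c|\,p_i\bar p_j+c\,p_i$, where the $\bar p_j$ are new variables. The result $\tilde q$ satisfies $\tilde q(p,\mathbf 1-p)=q(p)$. Up to an irrelevant constant, put
$$q^+=\tilde q+M\sum_i(p_i+\bar p_i-1)^2 .$$
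All its quadratic coefficients are nonnegative. Let $D\ge1$ bound the partial derivatives of $\tilde q$ on the box, as well as their Lipschitz constants in the maximum norm.

Take an $\epsilon_1$-KKT point with $\epsilon_1\le1$. If $p_i+\bar p_i>1$, then $p_i>0$. If $p_i+\bar p_i<1$, then $p_i<1$. In either case, the condition for $p_i$ gives $|p_i+\bar p_i-1|\le\zeta:=D/M$.

If $p_i>\zeta$, then $\bar p_i<1$, so $\partial_{p_i}q^+-\partial_{\bar p_i}q^+\le2\epsilon_1$. The penalty cancels in this difference, and we obtain $\partial_iq(p)\le2\epsilon_1+2D\zeta$. Symmetrically, $p_i<1-\zeta$ gives $\partial_iq(p)\ge-2\epsilon_1-2D\zeta$.

Round each coordinate that is within $\zeta$ of an endpoint to that endpoint. The result is a $(2\epsilon_1+4D\zeta)$-KKT point of $q$. Choose $M$ and $\epsilon_1$ so that this error is at most the $\epsilon_0$ of (F2). ∎

### A.3 Proof of Lemma 7

We complement only inner units. Along a wire or link, we can prescribe the signs of all edges in this way, provided that their product is preserved. Before complementation, that product depends on the number of inner units only through its parity.

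For a wire or link between two hubs, use the sign pattern $(+,-,+)$ with two inner units, or $(+,-,+,-,+)$ with four. The two patterns have opposite products, so one of them is attainable.

Next consider the control wires, which end at inner units of links. Use the pattern $(+,-)$ with one inner unit, or $(+,-,+,-)$ with three. Again one of them is attainable.

Every inner unit now has exactly one positive edge. Each $a$ and $b$ has at most one, leading to some $p_i$. No edge joins two hubs. Hence the positive edges form disjoint stars.

The negative edges form three kinds of components:

- isolated edges inside wires;
- paths on four units, each made of two consecutive inner units of a link and the last inner units of their control wires;
- the latch paths $t,a,b,\ell$.

These paths are vertex-disjoint. ∎

### A.4 Membership and Exponentially Small Error

The feasible set of a driver is a simplex intersected with one halfspace. It has polynomially many vertices, each supported on at most two roads. Taking these vertices as pure strategies gives a polymatrix game with the exact potential
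$$\sum_e\Big((\alpha_e+\beta_e)\sum_ix_{ie}+\alpha_e\sum_{i<j}x_{ie}x_{je}\Big).$$
Its mixed equilibria map to Nash equilibria of the original game. A pure equilibrium exists and can be found by local search on the potential, so both exact problems lie in PLS. By (F4), the unrestricted problem also lies in PPAD, and so it lies in CLS by (F1).

For part 3, take an $\epsilon$-equilibrium of a game produced by Lemma 3. Moving a fraction $2\epsilon$ of each strategy to a local road restores feasibility. It leaves every driver with regret $O(n\epsilon)$.

Write each strategy as a mixture of vertices. Discard the vertices whose cost exceeds the driver's optimum by more than $\sqrt\epsilon$, and renormalize. Each driver loses weight $O(n\sqrt\epsilon)$, so every retained vertex now has regret $O(n^2\sqrt\epsilon)$.

Consider the linear program that minimizes the largest regret of a retained vertex, over mixtures supported on the retained vertices. Its optimum is $O(n^2\sqrt\epsilon)$. The bit length of this optimum is bounded by a polynomial in the size of the game, independently of $\epsilon$. For $\epsilon=2^{-\mathrm{poly}}$ the optimum is therefore $0$, and an optimal solution is an exact equilibrium. Part 3 now follows from part 1. ∎
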